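\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{How little does it take for unlabeled data\\ to change the learning rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
G\"opfert, Ben-David, Bousquet, Gelly, Tolstikhin and Urner showed that there is a classification problem whose minimax excess risk with $\ell$ labeled examples has order $1/\sqrt{\ell}$, drops to order $1/\ell$ when finitely many unlabeled examples are added, and drops no further however many more are added. Their proof analyzes two separate problems and then shows that rates are inherited by mixtures. We give a direct proof on a feature space of two points, using distributions with three atoms. With $u$ unlabeled examples, the minimax risk of our problem is within a factor of $32$ of $\max\{1/\ell,1/\sqrt{\ell+u}\}$, for all $\ell$ and $u$. The proof takes about a page, and its only tools are the Cauchy--Schwarz inequality and the variance of a sample mean.
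\end{abstract}

\section{Introduction}

The purpose of this note is to give a short, elementary proof that semi-supervised learning (SSL) can have a strictly faster minimax rate than supervised learning (SL) on a problem where labels remain indispensable. This is the main theorem of \citet[Theorem~3]{gopfert}:\footnote{Numbered statements of that paper are cited as in its arXiv version.} for a suitable class of finite VC dimension and a suitable set of distributions, the SL rate is $1/\sqrt{\ell}$, the SSL rate with $u\ge\ell^2$ unlabeled points is $1/\ell$, and no choice of $u$ gives a faster rate.

The original proof has three parts. The first is a problem on which unlabeled data improves the rate from $1/\sqrt{\ell}$ to an arbitrarily fast one. It is analyzed with a Kullback--Leibler computation, the inequalities of Pinsker and Hoeffding, and the guarantee for empirical risk minimization. The second is a realizable problem, whose rate of $1/\ell$ is quoted from the literature. The third shows that a mixture of the two problems, placed on disjoint domains, has the slower of their rates. This takes a simulation argument for the lower bound and, for the upper bound, control of how the labeled and unlabeled samples split between the domains.

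Our observation is that no single distribution has to present both difficulties. The minimax risk is a supremum, so it is enough that each difficulty occurs somewhere in the family. Both can be produced by moving a single number, the probability $p$ of one of two points. Near $p=\frac13$, the best label of one point depends on a fine feature of the marginal. Near $p=0$, the label of the other point is rarely seen. There are then no component problems and no rates to transfer. One learner gives the SL and SSL upper bounds at once, and one use of Cauchy--Schwarz gives both lower bounds. No result is taken from elsewhere without proof, and we obtain the minimax risk up to constants for every amount of unlabeled data.

\Cref{sec:definitions} recalls the setting and discusses earlier work. \Cref{sec:example} describes the example, and \cref{sec:change} proves the rate change and determines how much unlabeled data it requires. \Cref{sec:discussion} concludes. The standard testing inequality behind the lower bounds is proved in \cref{app:testing}.

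\section{Rates with and without unlabeled data}\label{sec:definitions}

\subsection{Notation}

We use the setting of \citet{gopfert}. A \emph{problem} $(\Hc,\Pn)$ consists of a class $\Hc$ of classifiers $h:\X\to\{0,1\}$ and a set $\Pn$ of distributions on $\X\times\{0,1\}$. For $P\in\Pn$, we write $P_X$ for the marginal on $\X$, and
\[
R_P(h):=P(h(X)\ne Y),\qquad
\ex_P(h):=\Bigl(R_P(h)-\inf_{h'\in\Hc}R_P(h')\Bigr)_+
\]
for the risk and the excess risk. A sample $S$ of $\ell\ge1$ labeled and $u\ge0$ unlabeled points has law $P^{(\ell,u)}:=P^\ell\times P_X^u$. An \emph{algorithm} is any map $A$ from samples to classifiers.

\subsection{Minimax rates}

\begin{definition}[Minimax risk and rates]
The \emph{minimax expected excess risk} of $(\Hc,\Pn)$ is
\[
L(\ell,u):=\inf_A\,\sup_{P\in\Pn}\,\E_{S\sim P^{(\ell,u)}}\bigl[\ex_P(A(S))\bigr].
\]
The problem has \emph{SL rate} $g$ if $L(\ell,0)\asymp g(\ell)$, and \emph{SSL rate} $g$ for a function $u(\cdot)$ if $L(\ell,u(\ell))\asymp g(\ell)$. Here $\asymp$ means that the ratio of the two sides stays between two positive constants. \emph{Unlabeled data helps} for $u(\cdot)$ if $L(\ell,u(\ell))/L(\ell,0)\to0$.
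\end{definition}

An algorithm with $\ell+u$ labeled points can erase $u$ of the labels, so
\begin{equation}\label{eq:erase}
L(\ell,u)\ge L(\ell+u,0).
\end{equation}

\subsection{Related work}

The closest work is \citet{gopfert}, and we know of no other proof of their theorem. We keep two of their ideas. One, from their Example~3, is to let the marginal determine a label in such a way that a wrong guess is cheap whenever the marginal is hard to read. The other is to limit the improvement by means of noiseless labels that the marginal does not reveal. Our contribution is the three-atom family in which one parameter produces both effects, and the direct analysis that this permits.

The tools are classical. Hiding a label on a point of mass about $1/\ell$ is the usual lower bound for realizable learning \citep{blumer,ehrenfeucht}. \Cref{lem:testing} is a form of the two-point method of \citet{lecam}; see also \citet[Chapter~2]{tsybakov}. Bounding the cost of a wrong threshold decision by the estimation error is the standard argument for plug-in rules \citep[Chapter~2]{devroye}.

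Later rate comparisons concern other models. \citet{zhu} bounds SSL rates in smooth parametric families, and \citet{tifrea} study minimax rates for symmetric mixtures of two Gaussians. For two-state Markov prediction under logarithmic loss, \citet{chen} show that unlabeled states remove a logarithmic factor and no more. Their lower bounds, like ours, use a rare state and a nearly fair coin within one family. For a survey of the theory of SSL, see \citet{mey}.

\section{One parameter, two difficulties -- a three-atom example}\label{sec:example}

\begin{example}\label{ex:main}
Take $\X=\{x_1,x_2\}$, and let $\Hc$ consist of all four classifiers on $\X$. Let $\Pn$ consist of the distributions $P_{p,b}$, for $p\in[0,\frac23]$ and $b\in\{0,1\}$, given by
\[
P_{p,b}(x_1,b)=p,\qquad
P_{p,b}(x_2,1)=\tfrac13,\qquad
P_{p,b}(x_2,0)=\tfrac23-p.
\]
\end{example}

At $x_1$, an optimal label is $h^*(x_1)=b$, and the other label costs an additional $p$. At $x_2$, the mass of label $1$ minus the mass of label $0$ is $p-\frac13$, so an optimal label is $h^*(x_2)=\ind{p>\frac13}$, and the other label costs an additional $|p-\frac13|$. Hence every classifier $h$ satisfies
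\begin{equation}\label{eq:excess}
\ex_{P_{p,b}}(h)=p\cdot\ind{h(x_1)\ne b}\;+\;\bigl|p-\tfrac13\bigr|\cdot\ind{h(x_2)\ne h^*(x_2)}.
\end{equation}
The marginal is $(p,1-p)$. Unlabeled data is therefore informative about $h^*(x_2)$ and says nothing about $b$.

The example avoids the three restrictive patterns that \citet{gopfert} criticize. The learner will use only a finite unlabeled sample, the set $\Pn$ does not depend on the sample size, and $p$ is not kept away from the threshold $\frac13$.

\section{The rate change}\label{sec:change}

The following statement contains Theorem~3 of \citet{gopfert}, with a class of VC dimension two and explicit constants.

\begin{theorem}\label{thm:main}
In \cref{ex:main}, for all $\ell\ge1$ and $u\ge0$,
\begin{equation}\label{eq:main}
\frac1{32}\max\Bigl\{\frac1\ell,\frac1{\sqrt{\ell+u}}\Bigr\}
\;\le\;L(\ell,u)\;\le\;
\max\Bigl\{\frac1\ell,\frac1{\sqrt{\ell+u}}\Bigr\}.
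\end{equation}
In particular, the SL rate is $1/\sqrt{\ell}$, the SSL rate is $1/\ell$ whenever $u(\ell)\ge\ell^2$, and no function $u(\cdot)$ gives a rate faster than $1/\ell$.
\end{theorem}

\begin{proof}
Put $n=\ell+u$.

\medskip\noindent\emph{Lower bounds.}
Let $\rho(P,Q):=\sum_z\sqrt{P(z)Q(z)}$. If $P,Q\in\Pn$ satisfy $\ex_P(h)+\ex_Q(h)\ge\Delta$ for every $h$, then the Cauchy--Schwarz inequality gives (\cref{lem:testing} in \cref{app:testing})
\begin{equation}\label{eq:testing}
L(\ell,u)\ge\frac\Delta4\,\rho(P,Q)^{2\ell}\,\rho(P_X,Q_X)^{2u}.
\end{equation}
We apply this twice, each time followed by $(1-t)^m\ge1-mt$.

First take $P_{p,0}$ and $P_{p,1}$ with $p=\frac1{4\ell}$. Their optimal labels at $x_1$ differ, so \eqref{eq:excess} allows $\Delta=p$. They have the same marginal, and they overlap only at $x_2$, where they agree. Thus $\rho(P_X,Q_X)=1$ and $\rho(P,Q)=1-p$, and
\[
L(\ell,u)\ge\frac1{16\ell}\Bigl(1-\frac1{4\ell}\Bigr)^{2\ell}\ge\frac1{32\ell}.
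\]

Next take $b=0$ and $p=\frac{1\pm\varepsilon}3$ with $\varepsilon=\frac1{2\sqrt n}$. Now the optimal labels at $x_2$ differ, so \eqref{eq:excess} allows $\Delta=\frac\varepsilon3$. The three atoms have masses $\bigl(\frac{1\pm\varepsilon}3,\frac13,\frac{1\mp\varepsilon}3\bigr)$, so $\rho(P,Q)=\frac13+\frac23\sqrt{1-\varepsilon^2}\ge\sqrt{1-\varepsilon^2}$. By \eqref{eq:erase}, and by \eqref{eq:testing} for samples of size $(n,0)$,
\[
L(\ell,u)\ge L(n,0)\ge\frac1{24\sqrt n}\Bigl(1-\frac1{4n}\Bigr)^{n}\ge\frac1{32\sqrt n}.
\]

\medskip\noindent\emph{Upper bound.}
Let $\hat p$ be the fraction of all $n$ sample points that equal $x_1$. At $x_1$, predict the label observed there, or $0$ if none was observed. At $x_2$, predict $\ind{\hat p>\frac13}$.

The prediction at $x_1$ differs from $b$ only if all labeled points miss $x_1$, which has probability $(1-p)^\ell\le e^{-p\ell}$. The prediction at $x_2$ differs from $h^*(x_2)$ only if $\frac13$ lies between $p$ and $\hat p$, in which case $|p-\frac13|\le|\hat p-p|$. Since $\hat p$ has mean $p$ and variance $p(1-p)/n\le\frac1{4n}$, \eqref{eq:excess} shows that the expected excess risk under any $P_{p,b}$ is at most
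\[
pe^{-p\ell}+\E|\hat p-p|\;\le\;\frac1{e\ell}+\frac1{2\sqrt n}\;\le\;\max\Bigl\{\frac1\ell,\frac1{\sqrt n}\Bigr\}.\qedhere
\]
\end{proof}

The two distributions of the first pair have the same marginal, so the bound $\frac1{32\ell}$ holds even for algorithms that are told $P_X$.

\subsection{How many unlabeled points are needed?}

\citet[Proposition~1]{gopfert} show that a polynomial SL rate can be improved only if $u$ grows superlinearly. In our example this condition is also sufficient, and the full improvement takes quadratic growth.

\begin{proposition}
In \cref{ex:main}, unlabeled data helps for $u(\cdot)$ if and only if $u(\ell)/\ell\to\infty$. The SSL rate is $1/\ell$ if and only if $\liminf_{\ell\to\infty}u(\ell)/\ell^2>0$.
\end{proposition}

\begin{proof}
Both claims can be read off from \eqref{eq:main}, which gives
\[
\frac{L(\ell,u)}{L(\ell,0)}\asymp\max\Bigl\{\frac1{\sqrt\ell},\sqrt{\frac{\ell}{\ell+u}}\Bigr\}
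\qquad\text{and}\qquad
\ell\,L(\ell,u)\asymp\max\Bigl\{1,\sqrt{\frac{\ell^2}{\ell+u}}\Bigr\}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

We have obtained the change from $1/\sqrt\ell$ to $1/\ell$ on the smallest possible feature space, since on a single point the unlabeled sample is constant and cannot help.

The other rate change announced by \citet{gopfert}, from $1/\sqrt\ell$ to $e^{-c\ell}$, follows from the same proof. Restrict \cref{ex:main} to $b=0$. The learner above then never errs at $x_1$, and the second pair of distributions is still admissible, so
\[
\frac1{32\sqrt{\ell+u}}\le L(\ell,u)\le\frac1{2\sqrt{\ell+u}}.
\]
The SL rate is again $1/\sqrt\ell$, and for any $c>0$ the choice $u(\ell)=\lceil e^{2c\ell}\rceil$ gives the SSL rate $e^{-c\ell}$. One unknown bit is thus all that separates a limited improvement from an unlimited one.

The mixture lemmas of \citet{gopfert} apply to general component problems and remain useful for building other pairs of rates. Our example is artificial, as theirs is, and does not address their question of whether such rate changes occur under natural assumptions.

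\appendix
\crefalias{section}{appendix}

\section{Proof of the testing inequality}\label{app:testing}

\begin{lemma}[Le Cam's two-point bound]\label{lem:testing}
Let $\X$ be finite, let $\Delta\ge0$, and let $P,Q\in\Pn$ satisfy $\ex_P(h)+\ex_Q(h)\ge\Delta$ for every classifier $h$. For an algorithm $A$ on samples of size $(\ell,u)$, let $M$ be the larger of its expected excess risks under $P$ and $Q$. Then
\[
M\ge\frac\Delta4\,\rho(P,Q)^{2\ell}\,\rho(P_X,Q_X)^{2u}.
\]
\end{lemma}

\begin{proof}
Let $\mu=P^{(\ell,u)}$ and $\nu=Q^{(\ell,u)}$. Every sample $S$ satisfies $\sqrt\Delta\le\sqrt{\ex_P(A(S))}+\sqrt{\ex_Q(A(S))}$. Multiply by $\sqrt{\mu(S)\nu(S)}$, sum over $S$, and apply Cauchy--Schwarz to each sum:
\[
\sqrt\Delta\,\rho(\mu,\nu)
\le\sum_S\sqrt{\mu(S)\,\ex_P(A(S))}\,\sqrt{\nu(S)}
+\sum_S\sqrt{\nu(S)\,\ex_Q(A(S))}\,\sqrt{\mu(S)}
\le2\sqrt M.
\]
The sum defining $\rho(\mu,\nu)$ factors over the coordinates of $S$, so $\rho(\mu,\nu)=\rho(P,Q)^\ell\rho(P_X,Q_X)^u$. Squaring gives the claim.
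\end{proof}

\end{document}
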